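\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\T}{\mathscr T}
\newcommand{\B}{\mathscr B}
\newcommand{\Can}{\mathcal C}
\newcommand{\Bai}{\mathcal N}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ccon}{\overline{\rm con}\,}

\title{\sc A sectionwise criterion for Carath\'eodory-type selections of measurable correspondences with measure convex values}
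\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a complete finite measure space, or any universally complete measurable space, $Z$ a Borel subset of a Polish space, and $Y$ a separable Banach space. Let $\Psi:T\times Z\to 2^Y$ have a measurable graph and measure convex values; closed, open and finite-dimensional convex sets all qualify. We prove that $\Psi$ has a Carath\'eodory-type selection on a measurable set $D\subseteq T\times Z$ if and only if each $\Psi(t,\cdot)$ has a continuous selection on the $t$-section of $D$. For correspondences with a measurable graph, we also remove the strong continuous inclusion hypothesis from the selection theorem of Bhowmik--Yannelis: the plain continuous inclusion property suffices on every complete finite measure space. The criterion needs no convexity when $Z$ is zero-dimensional. For $Z=[0,1]$ and infinite-dimensional $Y$, its validity for all convex values and all $T$ is equivalent to the Lebesgue measurability of all $\boldsymbol\Sigma^1_2$ sets, and so is independent of ZFC.
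\end{abstract}

{\bf Keywords:} Carath\'eodory-type selection, continuous inclusion property, Borel determinacy, Milyutin map, random fixed point.

\section{Introduction}

Equilibrium theory for discontinuous games and economies replaces continuity by local conditions, as in Reny \cite{Reny}. One such condition is the continuous inclusion property of He--Yannelis \cite{HY}, which asks a correspondence to contain a well-behaved correspondence near each point. With a continuum of agents or of states of nature, a second difficulty appears. The local condition is verified for one agent or state at a time, while the resulting choices must depend measurably on the agent or the state.

\medskip
The mathematical problem is to select from a correspondence $\Psi:T\times Z\to 2^Y$ a function that is measurable in $t$ and continuous in $z$. For lower-semicontinuous $\Psi(t,\cdot)$, such Carath\'eodory-type selections were obtained by Fryszkowski \cite{Fr}, Kim--Prikry--Yannelis (KPY) \cite{KPY} and Srivastava \cite{Sr}, among others; see also Kucia \cite{Ku}. Bhowmik--Yannelis \cite[Theorem 5.1]{BY} replaced lower-semicontinuity by a continuous inclusion property. Outside the atomic case they need its \emph{strong} form, in which the local sub-correspondences are jointly measurable and fit together in one of three prescribed ways. Measurable dependence of the local choices on $t$ is therefore a hypothesis of their theorem.

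\medskip
Our aim is to prove this measurable dependence. We work with a universally complete $T$, a Borel subset $Z$ of a Polish space and a separable Banach space $Y$, and obtain the following results.
\begin{itemize}
\item If $\Psi$ has a measurable graph and measure convex values, then it has a Carath\'eodory-type selection on a measurable set $D$ exactly when each $\Psi(t,\cdot)$ has a continuous selection on the $t$-section of $D$. Countably many such selections then approximate every continuous selection of every $\Psi(t,\cdot)$. The sections of $D$ need not be open or compact, and for zero-dimensional $Z$ the values are arbitrary (Theorem \ref{thm:main}).
\item In the theorem of Bhowmik--Yannelis, the plain continuous inclusion property suffices whenever $\Psi$ has a measurable graph. Theorem \ref{thm:cip} contains this statement, the theorem of KPY, and the theorem of Bhowmik--Yannelis itself, the last under the two countability conventions that its proof uses (Remark \ref{rem:read}).
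\item Measure convexity cannot be weakened in ZFC to convexity, or to countable convexity, even for $Z=[0,1]$. The resulting statement is equivalent to the Lebesgue measurability of all $\boldsymbol\Sigma^1_2$ sets (Theorem \ref{thm:sharp}).
\end{itemize}

It is tempting to apply Aumann's measurable selection theorem to the set of pairs $(t,f)$ such that $f$ is a continuous selection of $\Psi(t,\cdot)$. But even for Borel data and compact $Z$ this set is in general only coanalytic, and the third result shows that the obstacle is real. We instead lift $\Psi$ to the Cantor set, where continuous selections correspond to winning strategies in a Borel game. Martin's determinacy theorem \cite{Martin} allows us to choose these strategies measurably, and an averaging operator carries the result back to $Z$.

\medskip
The tools are known. The game is a variant of the Wadge game; see Brattka \cite[Section 4]{Br} for its form for multivalued maps. The measurable choice of strategies uses Solovay's argument for provably $\boldsymbol\Delta^1_2$ sets; see Fenstad--Normann \cite{FN}. The averaging operator is due to Milyutin \cite{Mil}, and Repov\v s--Semenov--Shchepin \cite{RSS} used it to deduce Michael's convex-valued selection theorem from the zero-dimensional one. Our contribution lies in combining these tools to obtain the criterion, and in determining its limits.

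\section{Preliminaries}

{\bf 2.1 Notations and conventions:}
\begin{itemize}
\item $\cl$, $\inte$, $\con$ and $\ccon$ stand for closure, interior, convex hull and closed convex hull, and $\ri$ for the relative interior of a finite-dimensional convex set.
\item $\mathbb N=\{0,1,\dots\}$, $\Can=\{0,1\}^{\mathbb N}$ and $\Bai=\mathbb N^{\mathbb N}$.
\item $\B(X)$ is the Borel $\sigma$-algebra of $X$, and $\mathscr M$ is the space of Borel probability measures on $\Can$ with the weak$^*$ topology.
\item $D^t=\{z:(t,z)\in D\}$, and $U_\Psi=\{(t,z):\Psi(t,z)\ne\emptyset\}$.
\item Subsets of measurable spaces carry the trace $\sigma$-algebra.
\end{itemize}

\noindent
{\bf 2.2 Definitions:} A measurable space $(T,\T)$ is \emph{universally complete} if $\T$ is the intersection of its completions under all probability measures on $\T$. Every complete finite or $\sigma$-finite measure space has this property. In that case $\sigma\circ e$ is measurable whenever $e:T\to\Can$ is measurable and $\sigma$ is universally measurable on $\Can$.

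\medskip
\emph{Throughout, $(T,\T)$ is universally complete, $Z$ is a nonempty Borel subset of a Polish space, and $Y$ is a separable Banach space.} We fix a countable base $(O_i)$ of $Z$, a dense sequence $(y_k)_{k\ge1}$ in $Y$, and an enumeration $(B_j)$ of the open balls with centres $y_k$ and rational radii.

\medskip
A correspondence $F$ into $Y$, possibly with empty values, is \emph{lower-semicontinuous} (l.s.c.) if $\{x:F(x)\cap V\neq\emptyset\}$ is open for each open $V\subseteq Y$. It is \emph{lower measurable} if these sets are measurable. Both properties pass to convex hulls. Indeed, $\con C$ meets $V$ if and only if some rational convex combination of finitely many balls $B_j$, each meeting $C$, is contained in $V$.

On $T\times Z$, measurability and the word ``jointly'' refer to $\T\otimes\B(Z)$. A correspondence $\Psi:T\times Z\to2^Y$ has a \emph{measurable graph} if
\[
\{(t,z,y):y\in\Psi(t,z)\}\in\T\otimes\B(Z\times Y).
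\]
A \emph{Carath\'eodory-type selection} of $\Psi$ on $D\subseteq T\times Z$ is a function $\psi:D\to Y$ with $\psi(t,z)\in\Psi(t,z)$ on $D$ that is measurable in $t$ for each $z$ and continuous on $D^t$ for each $t$. The selections we construct are jointly measurable.

A subset of a Polish space is $\boldsymbol\Sigma^1_2$ if it is the projection of a coanalytic set. We use \cite{Kechris} for standard descriptive set theory, including the universal measurability of analytic and coanalytic sets. The following results will be needed.

\medskip\noindent
{\bf Michael's Selection Theorems:} Let $X$ be a metric space and let $F:X\to2^Y$ be l.s.c.\ with nonempty closed values.
\begin{itemize}
\item[(M1)] If $X$ is a subspace of $\Can$, then $F$ has a continuous selection \cite[Theorem 2]{M0}.
\item[(M2)] If $F$ is convex-valued, then it has a continuous selection $f$ such that $f(x)\in\ri F(x)$ whenever $F(x)$ is finite-dimensional, and $f(x)\in\inte F(x)$ whenever this interior is nonempty \cite[Lemmas 5.1, 5.2 and the proof of Theorem $3.1'''$]{M1}.
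\end{itemize}

\noindent
{\bf Castaing Representation Theorem} \cite[Chapter III]{CV}{\bf:} A lower measurable correspondence from a measurable space to the nonempty closed subsets of a Polish space has a sequence of measurable selections that is dense in each of its values.

\medskip\noindent
{\bf Montgomery--Novikov Theorem} \cite[16.1]{Kechris}{\bf:} If $(S,\mathscr S)$ is a measurable space, $G\in\mathscr S\otimes\B(Y)$ and $V\subseteq Y$ is open, then $\{s:G^s\text{ is comeagre in }V\}\in\mathscr S$.

\medskip
For $A\subseteq\Can\times\Bai$, the game $\mathcal G(A)$ is played with perfect information as follows. In round $n$, Player I chooses $p_n\in\{0,1\}$ and then Player II chooses $b_n\in\mathbb N$. Player II wins if $(p,b)\in A$. A strategy, together with the name of its player, is coded by an element of $\Bai$. If $\tau$ is a strategy of II, then $\tau*p$ denotes her sequence of replies to $p$. It depends continuously on $(\tau,p)$.

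\medskip\noindent
{\bf Martin's Theorem} \cite{Martin}{\bf:} If $A$ is Borel, then one of the players has a winning strategy in $\mathcal G(A)$.

\medskip\noindent
{\bf Kond\^o's Theorem} \cite[36.14]{Kechris}, \cite[4E.4]{Mos}{\bf:} A coanalytic subset of a product of two Polish spaces contains a coanalytic graph of a function with the same projection on the first factor. In effective form, for each $\Pi^1_1$ formula $w(u,\tau)$ there is a $\Pi^1_1$ formula $w^*(u,\tau)$ for which ZFC proves that $w^*$ implies $w$, and that if $w(u,\tau)$ holds for some $\tau$, then $w^*(u,\tau)$ holds for exactly one $\tau$.

\medskip
Two facts about models of set theory are used, both only in Lemma \ref{lem:strategy}; see \cite{Sol} and \cite[Chapters 25 and 26]{Jech}. Let $M$ be a countable transitive model of a sufficiently large finite part of ZFC, and let $\kappa$ be the coin-tossing measure on $\Can$.
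\begin{itemize}
\item[(S1)] (Mostowski) A $\Pi^1_1$ statement with parameters in $M$ holds in $M$ if and only if it is true.
\item[(S2)] (Solovay) For $\kappa$-almost every $r\in\Can$, the point $r$ is generic over $M$ for the measure algebra. For such $r$, every element of $\Bai\cap M[r]$ has the form $\gamma(r)$ for a Borel function $\gamma:\Can\to\Bai$ coded in $M$.
\end{itemize}

\section{Continuous inclusion property}

We begin with the hypotheses of Bhowmik--Yannelis \cite{BY}.

\begin{definition}\label{def:cip}
A correspondence $\Psi:T\times Z\to2^Y$ has the \emph{continuous inclusion property} if there are correspondences $F_z:T\times Z\to2^Y$ for $z\in Z$, and open neighbourhoods $O^t_z$ of $z$ for $(t,z)\in U_\Psi$, such that:
\begin{itemize}
\item[(i)] $\emptyset\ne F_z(t,x)\subseteq\Psi(t,x)$ whenever $(t,z)\in U_\Psi$ and $x\in O^t_z$;
\item[(ii)] $\con F_z(t,\cdot)$ is l.s.c.\ on $O^t_z$ if $(t,z)\in U_\Psi$, and on $Z$ otherwise.
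\end{itemize}
Put $N_z=\{(t,x):(t,z)\in U_\Psi,\ x\in O_z^t\}$. Let $\widetilde F_z$ equal $F_z$ on $N_z$ and be empty elsewhere, and put $\mathbb K(\Psi)(t,x)=\bigcup_z\inte\widetilde F_z(t,x)$. The property is \emph{strong} if every $\con F_z$ is jointly lower measurable and one of the following holds:
\begin{itemize}
\item[(a)] $F_z$ does not depend on $z$;
\item[(b)] every $N_z$ is measurable and the family $\{\widetilde F_z:z\in Z\}$ is countable;
\item[(c)] $U_\Psi$ is measurable, $\mathbb I(t,x)=\{z:(t,x)\in N_z\}$ is finite-valued and jointly lower measurable, and for each $(t,x)$ the correspondence $z\mapsto\con F_z(t,x)$ is upper- and lower-semicontinuous with values inside a compact set.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Theorem 5.1]{BY}}]\label{thm:BY}
Let $(T,\T,\mu)$ be a complete finite measure space, let $Z$ be Polish, and let $\Psi$ be convex-valued with the continuous inclusion property. Assume that the property is strong, or that $T$ is countable and $\T=2^T$. Assume also one of the following:
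\begin{itemize}
\item[\rm(V1)] $Y$ is finite-dimensional;
\item[\rm(V2)] $\Psi$ is closed-valued;
\item[\rm(V3)] $\mathbb K(\Psi)$ is nonempty at every point of $U_\Psi$.
\end{itemize}
Then $\Psi$ has a Carath\'eodory-type selection on $U_\Psi$.
\end{theorem}

The theorem of KPY is the case $F_z=\Psi$ of (a).

\begin{remark}\label{rem:read}
We have stated two hypotheses in the form in which the proofs in \cite{BY} use them. First, \cite{BY} speaks of atomic spaces and treats them as countable sets of measurable points. This reading is needed, as shown by $\Psi(t,z)=\{t\}$ on $T=\{0,1\}$ with the trivial $\sigma$-algebra. Second, the printed form of (b) asks for countability of the families $\{F_z\}$ and $\{O^t_z\}$ rather than of $\{\widetilde F_z\}$. The next example shows that this is insufficient. It also shows that the plain continuous inclusion property must be accompanied by some measurability of $\Psi$.
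\end{remark}

\begin{example}
Let $T=Z=[0,1]$, with Lebesgue measure on $T$, and let $\chi$ be the indicator function of a nonmeasurable set. Put $\Psi(t,t)=\{\chi(t)\}$ and $\Psi(t,x)=[0,1]$ for $x\neq t$. Take $F_z\equiv\{\chi(z)\}$ and $O^t_t=Z$. For $t\ne z$, let $O^t_z$ be the first $O_i$ that contains $z$ but not $t$. Then (i) and (ii) hold, the families $\{F_z\}$ and $\{O_z^t\}$ are countable, and every $N_z$ is Borel. A Carath\'eodory-type selection $\psi$ on $T\times Z$ would be jointly measurable, which is impossible because $\psi(t,t)=\chi(t)$.
\end{example}

We shall use a condition that involves only one value of $t$ at a time.

\begin{definition}
A correspondence $H:Z\to2^Y$ has the \emph{local inclusion property on} $A\subseteq Z$ if every point of $A$ has a relatively open neighbourhood $O\subseteq A$ on which there is an l.s.c.\ correspondence $F:O\to2^Y$ with nonempty closed values and $F(x)\subseteq H(x)$ for all $x\in O$.
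\end{definition}

The values of $F$ need not be convex. The property holds in particular if $H$ has a continuous selection on $A$. The next notion is classical; see Fremlin--Pryce \cite{FP}.

\begin{definition}
A set $C\subseteq Y$ is \emph{measure convex} if $\ccon K\subseteq C$ for every compact $K\subseteq C$.
\end{definition}

\begin{remark}\label{rem:mc}
Closed convex sets are measure convex. So are finite-dimensional convex sets, since then $\con K$ is compact. So are open convex sets: if $K+B\subseteq C$ for a ball $B$ about $0$, then $\ccon K\subseteq\con K+B\subseteq C$. Arbitrary intersections of measure convex sets are measure convex. For instance, $\{y\in\ell_2:y(n)>0\text{ for all }n\}$ is measure convex, although it is infinite-dimensional, is not closed and has empty interior.
\end{remark}

Theorem \ref{thm:BY} does not require $\Psi$ itself to be measurable. The following definition accommodates this.

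\begin{definition}\label{def:core}
A \emph{measurable core} of $\Psi$ is a correspondence $\Gamma:T\times Z\to2^Y$ with a measurable graph such that, for each $(t,z)\in U_\Psi$:
\begin{itemize}
\item[(i)] $\ccon K\subseteq\Psi(t,z)$ for every compact $K\subseteq\Gamma(t,z)$;
\item[(ii)] $\Gamma(t,\cdot)$ has the local inclusion property on some open neighbourhood of $z$.
\end{itemize}
\end{definition}

\section{The main lemmata}

The first four lemmas construct the selection. The fifth links it to the continuous inclusion property, and the sixth is needed for the independence result. We start by applying Solovay's argument to a family of games.

\begin{lemma}\label{lem:strategy}
Let $A\subseteq\Can\times\Can\times\Bai$ be Borel. There is a universally measurable map $\sigma:\Can\to\Bai$ such that, for every $s$, $\sigma(s)$ is a winning strategy for one of the players in $\mathcal G(A^s)$.
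\end{lemma}

\begin{proof}
Let $w(c,s,\tau)$ say that $c$ is a Borel code for a subset of $\Can\times\Can\times\Bai$, and that $\tau$ is a winning strategy for one of the players in the game given by the $s$-section of this set. Being a Borel code is $\Pi^1_1$, and so are membership and non-membership in the coded set. Being winning adds a universal quantifier over the opponent's moves. Hence $w$ is $\Pi^1_1$. Let $w^*$ be given by Kond\^o's theorem. By Martin's theorem, ZFC proves:
\begin{equation}\label{eq:total}
\text{for every Borel code $c$ and every $s$, exactly one $\tau$ satisfies } w^*(c,s,\tau).
\end{equation}
Fix a code $c$ for $A$ and let $\sigma(s)$ be this $\tau$.

It suffices to prove that $\sigma$ is $\nu$-measurable for each atomless $\nu\in\mathscr M$. Choose a Borel automorphism $h$ of $\Can$ carrying $\kappa$ to $\nu$ \cite[17.41]{Kechris}. We must show that $\sigma\circ h$ is $\kappa$-measurable. By reflection, the L\"owenheim--Skolem theorem and the transitive collapse, any finite part of ZFC has a countable transitive model $M$ containing $c$ and a code for $h$. We take the finite part so large that (S2) applies to $M$, and that the extensions $M[r]$ satisfy the finitely many axioms needed for (S1) and \eqref{eq:total}.

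Let $r$ be generic over $M$ as in (S2). Then $h(r)\in M[r]$, and by (S1) the model $M[r]$ recognizes $c$ as a Borel code. By \eqref{eq:total}, some $\tau\in M[r]$ satisfies $w^*(c,h(r),\tau)$ in $M[r]$. By (S1) this statement is true, so $\tau=\sigma(h(r))$. By (S2), $\tau=\gamma(r)$ for one of the countably many Borel functions $\gamma$ coded in $M$.

Consequently the countably many sets
\[
\{r\in\Can:w^*(c,h(r),\gamma(r))\}
\]
cover $\kappa$-almost all of $\Can$. Each of them is coanalytic, hence $\kappa$-measurable, and on it $\sigma\circ h$ equals the Borel function $\gamma$. Therefore $\sigma\circ h$ is $\kappa$-measurable.
\end{proof}

\begin{lemma}\label{lem:cantor}
Let $E\in\T\otimes\B(\Can)$ and $G\in\T\otimes\B(\Can\times Y)$. Let $T_0$ be the set of those $t$ for which there is a continuous $f:E^t\to Y$ with $(t,p,f(p))\in G$ for all $p\in E^t$. Then $T_0\in\T$, and there is a jointly measurable $g:T\times\Can\to Y$ such that, for each $t\in T_0$, the restriction of $g(t,\cdot)$ to $E^t$ is such a function.
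\end{lemma}

\begin{proof}
The sets $E$ and $G$ lie in $\sigma$-algebras generated by countably many measurable rectangles. The indicators of the $T$-sides of these rectangles define a measurable map $e:T\to\Can$, and there are Borel sets $\widehat E\subseteq\Can\times\Can$ and $\widehat G\subseteq\Can\times\Can\times Y$ with
\[
E^t=\widehat E^{e(t)},\qquad G^t=\widehat G^{e(t)}\qquad(t\in T).
\]

Call $b\in\Bai$ a \emph{name} if it has infinitely many nonzero terms, say $k_0,k_1,\dots$ in order of appearance, and $\|y_{k_j}-y_{k_{j+1}}\|\le2^{-j}$ for all $j$. The names form a Borel set. Put $\ell(b)=\lim_j y_{k_j}$ if $b$ is a name, and $\ell(b)=0$ otherwise. Since $\|\ell(b)-y_{k_j}\|\le2^{1-j}$, the restriction of $\ell$ to the set of names is continuous. In particular $\ell$ is Borel. Define the Borel set
\[
A=\bigl\{(s,p,b):\ p\notin\widehat E^s,\text{ or $b$ is a name and }(s,p,\ell(b))\in\widehat G\bigr\}.
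\]
We claim that $t\in T_0$ if and only if II has a winning strategy in $\mathcal G(A^{e(t)})$.

If $\tau$ is such a strategy, then $\tau*p$ is a name for each $p\in E^t$. So $f(p)=\ell(\tau*p)$ is continuous on $E^t$, and $(t,p,f(p))\in G$.

Conversely, let $f$ witness $t\in T_0$. Suppose that II has seen $p_0,\dots,p_n$ and has so far made $j$ nonzero moves. She plays the least $k\ge1$ such that
\[
\|f(q)-y_k\|<2^{-j-1}\quad\text{for all $q\in E^t$ beginning with }p_0,\dots,p_n,
\]
and she plays $0$ if there is no such $k$. If $p\notin E^t$, she wins. If $p\in E^t$, continuity of $f$ at $p$ ensures that she makes infinitely many nonzero moves $k_j$, and $\|f(p)-y_{k_j}\|<2^{-j-1}$. Her play is then a name $b$ with $\ell(b)=f(p)$, and she wins again. This proves the claim.

Take $\sigma$ from Lemma \ref{lem:strategy}. The map $\sigma\circ e$ is measurable. The players cannot both have winning strategies, so $T_0$ is the set of $t$ for which $\sigma(e(t))$ is a strategy of II. Hence $T_0\in\T$. Finally, put $g(t,p)=\ell(\sigma(e(t))*p)$ for $t\in T_0$, and $g(t,p)=0$ otherwise.
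\end{proof}

The next statement is a form of Milyutin's lemma \cite{Mil}; see also \cite{Ditor,RSS}. We include a proof for completeness.

\begin{lemma}\label{lem:mil}
There are a Borel set $P\subseteq\Can$, a continuous map $\pi:P\to Z$ under which compact sets have compact preimages, and a continuous map $z\mapsto\nu_z$ from $Z$ to $\mathscr M$ with $\nu_z(\pi^{-1}(z))=1$ for all $z$. If $Z$ is zero-dimensional, $\pi$ can be taken to be a homeomorphism.
\end{lemma}

\begin{proof}
Embed $Z$ as a Borel subset of a compact metric space $Q$. For each $n$, choose a finite continuous partition of unity $(\rho_{n,i})_{i\in I_n}$ on $Q$ whose closed supports $S_{n,i}$ have diameter at most $2^{-n}$. Adding zero functions, we may assume $|I_n|\ge2$ and identify $\prod_nI_n$ with $\Can$. The set
\[
\{(p,z)\in\Can\times Q:z\in S_{n,p_n}\text{ for all }n\}
\]
is compact and is the graph of a function $\pi$. Thus $\pi$ is continuous and has compact domain.

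Let $\nu_z$ be the product of the probability vectors $(\rho_{n,i}(z))_{i\in I_n}$. The mass of each cylinder is continuous in $z$, so $z\mapsto\nu_z$ is continuous. For $\nu_z$-almost every $p$ we have $\rho_{n,p_n}(z)>0$ for all $n$, and hence $\pi(p)=z$. Now restrict $\pi$ to $P=\pi^{-1}(Z)$.

A zero-dimensional $Z$ is homeomorphic to a subset $P$ of $\Can$, which is Borel by the Lusin--Souslin theorem. In that case let $\nu_z$ be the point mass at $\pi^{-1}(z)$.
\end{proof}

The following lemma makes no assumption on the values of $\Gamma$.

\begin{lemma}\label{lem:key}
Let $\Gamma:T\times Z\to2^Y$ have a measurable graph and let $D\in\T\otimes\B(Z)$. Let $T_*$ be the set of $t$ for which $\Gamma(t,\cdot)$ has the local inclusion property on $D^t$. Then $T_*\in\T$. Moreover, on $D_*=D\cap(T_*\times Z)$ there are a correspondence $\Phi$ and a function $\psi$ such that:
\begin{itemize}
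\item[\rm(A)] $\Phi(t,z)$ is a nonempty compact subset of $\Gamma(t,z)$, and a singleton if $Z$ is zero-dimensional;
\item[\rm(B)] $\Phi$ is jointly lower measurable, and $\Phi(t,\cdot)$ is l.s.c.\ on $D^t$ for each $t\in T_*$;
\item[\rm(C)] $\psi(t,z)\in\ccon\Phi(t,z)$;
\item[\rm(D)] $\psi$ is jointly measurable, and $\psi(t,\cdot)$ is continuous on $D^t$ for each $t\in T_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $P$, $\pi$ and $\nu_z$ from Lemma \ref{lem:mil}. Apply Lemma \ref{lem:cantor} to
\begin{equation}\label{eq:lift}
\begin{aligned}
E&=\{(t,p):p\in P,\ (t,\pi(p))\in D\},\\
G&=\{(t,p,y):p\in P,\ y\in\Gamma(t,\pi(p))\},
\end{aligned}
\end{equation}
and obtain $T_0$ and $g$.

Let $t\in T_*$. The space $E^t=\pi^{-1}(D^t)$ has a countable base of relatively clopen sets. It can therefore be partitioned into countably many relatively clopen sets, each contained in $\pi^{-1}(O)$ for some pair $(O,F)$ furnished by the local inclusion property. On each piece, $F\circ\pi$ has a continuous selection by (M1). Together these selections show that $t\in T_0$. Hence $T_*\subseteq T_0$.

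For $t\in T_0$ and $z\in D^t$, the support of $\nu_z$ lies in the compact set $\pi^{-1}(z)\subseteq E^t$, on which $g(t,\cdot)$ is continuous. We may thus define
\begin{equation}\label{eq:average}
\Phi(t,z)=\{g(t,p):p\in\supp\nu_z\},\qquad \psi(t,z)=\int g(t,p)\,d\nu_z(p),
\end{equation}
using the Bochner integral. Conditions (A) and (C) are immediate.

\medskip\noindent
{\bf Measurability.} By the monotone class theorem, $(t,z)\mapsto\int u(t,p)\,d\nu_z(p)$ is jointly measurable for each jointly measurable $u\ge0$. For open $V\subseteq Y$ we have
\begin{equation}\label{eq:hit}
\Phi(t,z)\cap V\ne\emptyset\iff\nu_z\{p:g(t,p)\in V\}>0,
\end{equation}
so $\Phi$ is jointly lower measurable. Taking for $u$ the positive and negative parts of $y^*\circ g$ shows that $y^*\circ\psi$ is jointly measurable for each $y^*\in Y^*$. As $Y$ is separable, $\psi$ is jointly measurable.

\medskip\noindent
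{\bf Continuity.} Fix $t\in T_0$ and an open $V\subseteq Y$. There is an open $V'\subseteq\Can$ with $\{p\in E^t:g(t,p)\in V\}=E^t\cap V'$. For $z\in D^t$, the probability in \eqref{eq:hit} equals $\nu_z(V')$, which is a lower-semicontinuous function of $z$. Hence $\Phi(t,\cdot)$ is l.s.c.\ on $D^t$. With (A) this gives $t\in T_*$, so $T_*=T_0\in\T$.

Finally, let $z_n\to z$ in $D^t$. The set $L=\pi^{-1}(\{z,z_0,z_1,\dots\})$ is a compact subset of $E^t$ that carries $\nu_z$ and all $\nu_{z_n}$. On $L$, the function $g(t,\cdot)$ is a uniform limit of functions $\Can\to Y$ depending on finitely many coordinates. For each of these, the $\nu_{z_n}$-integrals converge to the $\nu_z$-integral. Therefore $\psi(t,z_n)\to\psi(t,z)$. This completes the verification of (B) and (D).
\end{proof}

\begin{lemma}\label{lem:core}
Let $\Psi$ be convex-valued, have the continuous inclusion property, and satisfy one of {\rm(V1)--(V3)}. Then $\Psi$ has a measurable core in each of the following cases:
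\begin{itemize}
\item[\rm(1)] $\Psi$ has a measurable graph;
\item[\rm(2)] the continuous inclusion property is strong, or $T$ is countable and $\T=2^T$.
\end{itemize}
In Case {\rm(1)} the core can be chosen to be contained in $\Psi$ everywhere.
\end{lemma}

\begin{proof}
Put $\Theta=\con\bigcup_z\con\widetilde F_z$. Then $\Theta\subseteq\Psi$ and $U_\Theta=U_\Psi$. Each $U_\Psi^t$ is open, and each $\Theta(t,\cdot)$ is l.s.c.

Fix one of (V1)--(V3) that holds. For convex $C$, let $C^\circ$ denote $\ri\cl C$, $\cl C$ or $\inte\cl C$, respectively. By Remark \ref{rem:mc}, $C^\circ$ is measure convex. For $(t,x)\in U_\Psi$ we have $\emptyset\neq\Theta(t,x)^\circ\subseteq\Psi(t,x)$. Here we use $\ri\cl C=\ri C$ under (V1), while under (V3) the set $C=\Theta(t,x)$ has an interior point, so that $\inte\cl C=\inte C$. By (M2), applied to $\cl\Theta(t,\cdot)$, the correspondence $\Theta(t,\cdot)^\circ$ has a continuous selection $f_t$ on $U_\Psi^t$.

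\medskip
{\bf Case 1.} Under (V1) or (V2), $\Psi$ has measure convex values, and the functions $f_t$ show that $\Psi$ is its own core.

Under (V3), put $\Gamma=\inte\Psi$. Its values are measure convex, and $f_t$ is a selection of $\Gamma(t,\cdot)$. A convex set $C$ that is comeagre in an open ball contains that ball. Indeed, for $y$ in the ball, both $C$ and $2y-C$ are comeagre near $y$, so they meet, and $y$ is the midpoint of two points of $C$. Hence the graph of $\Gamma$ is
\[
\bigcup_j\{(t,x):\Psi(t,x)\text{ is comeagre in }B_j\}\times B_j ,
\]
which is measurable by the Montgomery--Novikov theorem.

\medskip
{\bf Case 2.} As in \cite[Section 4]{BY}, we first find a jointly lower measurable convex-valued $\Theta'$ that agrees with $\Theta$ on $U_\Psi$. Under (a), take $\Theta'=\con F_z$. In the remaining situations take $\Theta'=\Theta$. For countable $T$ it is jointly lower measurable because its sections are l.s.c. Under (b) it is the convex hull of a countable union of jointly lower measurable correspondences.

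Under (c), the Castaing theorem gives measurable $\zeta_n:U_\Psi\to Z$ with $\mathbb I(t,x)=\{\zeta_n(t,x):n\in\mathbb N\}$. For fixed $y$, the $[0,\infty]$-valued function $\dist(y,\con F_z(t,x))$ is measurable in $(t,x)$ and continuous in $z$, hence measurable in $(t,x,z)$. Thus each $(t,x)\mapsto\con F_{\zeta_n(t,x)}(t,x)$ is lower measurable on $U_\Psi$, and $\Theta$ is again the convex hull of a countable union.

Put $\Gamma=(\Theta')^\circ$. Conditions (i) and (ii) of Definition \ref{def:core} hold by the first part of the proof, so only the measurability of the graph remains. The function $d(t,x,y)=\dist(y,\Theta'(t,x))$ is jointly measurable. Under (V2) the graph is $\{d=0\}$. Under (V3) it is
\[
\bigcup_j\{(t,x):d(t,x,y_k)=0\text{ whenever }y_k\in B_j\}\times B_j .
\]
Under (V1), take a Castaing representation $(\theta_n)$ of $\cl\Theta'$ on $U_{\Theta'}$. A point $y\in\cl\Theta'(t,x)$ lies in the relative interior if and only if for each $n$ there is an integer $m\ge1$ with
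\[
d\bigl(t,x,\,y+(y-\theta_n(t,x))/m\bigr)=0.
\]
Necessity is clear. At a relative boundary point there is a linear functional that attains its maximum over the set at $y$ and is strictly smaller at some $\theta_n(t,x)$, so the condition fails. Hence the graph is measurable in this case too.
\end{proof}

\begin{lemma}\label{lem:atom}
Let $z\mapsto m_z$ be a continuous map from $[0,1]$ to $\mathscr M$ such that every $m_z$ has an atom. Then there are $a\in\Can$, $c>0$ and a nondegenerate interval $J$ with $m_z(\{a\})\ge c$ for all $z\in J$.
\end{lemma}

\begin{proof}
Let $h_n(z)$ be the largest $m_z$-mass of a cylinder of length $n$. The functions $h_n$ are continuous, and by compactness of $\Can$ they decrease to $h(z)=\max_a m_z(\{a\})>0$. Hence $h$ has a point of continuity $z_0$. Put $c=\frac23h(z_0)$. Choose $n$ and a nondegenerate closed interval $J_0$ containing $z_0$ on which $h\ge c$ and $h_n<2c$.

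The function $(m,a)\mapsto m(\{a\})$ is upper-semicontinuous, being the infimum of the masses of the cylinders containing $a$. So for each cylinder $W$ of length $n$, the set
\[
\{(z,a)\in J_0\times W:m_z(\{a\})\ge c\}
\]
is compact. Since $m_z(W)<2c$, it is the graph of a function, which is therefore continuous. The domains of these finitely many functions are closed and cover $J_0$, so one of them contains a nondegenerate interval $J$. A continuous function from $J$ to $\Can$ is constant.
\end{proof}

\section{Main results}

Recall that $(T,\T)$ is universally complete, $Z$ is a Borel subset of a Polish space and $Y$ is a separable Banach space.

\begin{theorem}\label{thm:main}
Let $\Psi:T\times Z\to2^Y$ have a measurable graph and let $D\in\T\otimes\B(Z)$. Suppose that the values of $\Psi$ are measure convex, or that $Z$ is zero-dimensional. Let $T_0$ be the set of $t$ for which $\Psi(t,\cdot)$ has a continuous selection on $D^t$. Then:
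\begin{itemize}
\item[\rm(i)] $T_0\in\T$, and $t\in T_0$ if and only if $\Psi(t,\cdot)$ has the local inclusion property on $D^t$.
\item[\rm(ii)] There is a sequence $(\psi_n)$ of jointly measurable Carath\'eodory-type selections of $\Psi$ on $D\cap(T_0\times Z)$ such that, for every $t\in T_0$, the functions $\psi_n(t,\cdot)$ are dense among the continuous selections of $\Psi(t,\cdot)$ on $D^t$, in the topology of uniform convergence on compact sets.
\end{itemize}
In particular, $\Psi$ has a Carath\'eodory-type selection on $D$ if and only if every $\Psi(t,\cdot)$ has a continuous selection on $D^t$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:key} with $\Gamma=\Psi$. Clearly $T_0\subseteq T_*$. Under either hypothesis, (A) and (C) give $\psi(t,z)\in\Psi(t,z)$ on $D_*$. By (D), $\psi$ is a jointly measurable Carath\'eodory-type selection on $D_*$. Hence $T_*\subseteq T_0$, and (i) follows.

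For a finite set $S$ of pairs of indices, put
\[
\Psi_S(t,z)=\Psi(t,z)\cap\bigcap\{\cl B_j:(i,j)\in S,\ z\in O_i\},
\]
where an empty intersection means $Y$. This correspondence satisfies the hypotheses of the theorem. By the first paragraph, the set $T_S\subseteq T_0$ of those $t$ for which $\Psi_S(t,\cdot)$ has a continuous selection on $D^t$ is measurable, and $\Psi_S$ has a jointly measurable Carath\'eodory-type selection $\psi_S$ on $D\cap(T_S\times Z)$. For $t\in T_0\setminus T_S$, put $\psi_S(t,\cdot)=\psi(t,\cdot)$. We obtain countably many selections of $\Psi$.

Let $f$ be a continuous selection of $\Psi(t,\cdot)$ on $D^t$, let $K\subseteq D^t$ be compact, and let $\varepsilon>0$. For each $z\in K$ there is a pair $(i,j)$ such that $z\in O_i$, $f(O_i\cap D^t)\subseteq B_j$, and $B_j$ has diameter less than $\varepsilon$. Choose a finite set $S$ of such pairs whose sets $O_i$ cover $K$. Then $f$ is a selection of $\Psi_S(t,\cdot)$ on $D^t$, so $t\in T_S$. Consequently $\|\psi_S(t,z)-f(z)\|<\varepsilon$ for all $z\in K$, which proves (ii).
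\end{proof}

Case (2) of the next theorem contains Theorem \ref{thm:BY}. Case (1) assumes no measurability of the $F_z$ or of the neighbourhoods $O^t_z$, and none of (a)--(c).

\begin{theorem}\label{thm:cip}
Every correspondence $\Psi:T\times Z\to2^Y$ with a measurable core has a jointly measurable Carath\'eodory-type selection on $U_\Psi$. In particular, this holds if $\Psi$ is convex-valued, has the continuous inclusion property, satisfies one of {\rm(V1)--(V3)}, and satisfies one of the following:
\begin{itemize}
\item[\rm(1)] $\Psi$ has a measurable graph;
\item[\rm(2)] the continuous inclusion property is strong, or $T$ is countable and $\T=2^T$.
\end{itemize}
In Case {\rm(1)}, the set $U_\Psi$ is measurable and $\Psi$ has the strong continuous inclusion property.
\end{theorem}

\begin{proof}
Let $\Gamma$ be a measurable core. Let $T_i$ be the set of $t$ for which $\Gamma(t,\cdot)$ has the local inclusion property on $O_i$. Lemma \ref{lem:key}, applied to the set $T\times O_i$, shows that $T_i\in\T$. Hence
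\[
D=\bigcup_i\,(T_i\times O_i)
\]
is measurable. It contains $U_\Psi$ by Definition \ref{def:core}(ii), and every $\Gamma(t,\cdot)$ has the local inclusion property on $D^t$. A second application of Lemma \ref{lem:key} gives $\Phi$ and $\psi$ on all of $D$. By (A), (C) and Definition \ref{def:core}(i), the restriction of $\psi$ to $U_\Psi$ is the required selection. The two special cases follow from Lemma \ref{lem:core}.

In Case (1) we may take $\Gamma\subseteq\Psi$, and then $U_\Psi=D$. Put $O^t_z=D^t$, and let every $F_z$ equal $\{\psi\}$ on $D$ and be empty elsewhere. These data satisfy Definition \ref{def:cip}(a).
\end{proof}

The random fixed point theorem of \cite{BY} extends accordingly.

\begin{corollary}
Let $X$ be a nonempty compact convex subset of $Y$, and let $\Psi:T\times X\to2^X$ have nonempty values and a measurable core. Then there is a measurable $x^*:T\to X$ with $x^*(t)\in\Psi(t,x^*(t))$ for every $t$.
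\end{corollary}

\begin{proof}
Take $\psi$ from Theorem \ref{thm:cip}. By Schauder's theorem, the closed set $H(t)=\{x:\psi(t,x)=x\}$ is nonempty. It meets a nonempty closed $K\subseteq X$ exactly when $\|\psi(t,x)-x\|$ has infimum $0$ over a countable dense subset of $K$. Open subsets of $X$ are countable unions of closed sets, so $H$ is lower measurable and has a measurable selection.
\end{proof}

We finally ask whether the condition on the values in Theorem \ref{thm:main} can be dropped. Say that $\Psi$ \emph{obeys the sectionwise criterion on} $D$ if it has a Carath\'eodory-type selection on $D$ provided that every $\Psi(t,\cdot)$ has a continuous selection on $D^t$. A bounded set is \emph{countably convex} if it contains all countable convex combinations of its points.

\begin{theorem}\label{thm:sharp}
Fix an infinite-dimensional separable Banach space $Y_0$. The following are equivalent.
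\begin{itemize}
\item[\rm(i)] Every $\boldsymbol\Sigma^1_2$ subset of $[0,1]$ is Lebesgue measurable.
\item[\rm(ii)] For all $T$, $Z$ and $Y$ as above, every $\Psi:T\times Z\to2^Y$ with a measurable graph obeys the sectionwise criterion on every measurable $D$.
\item[\rm(iii)] For every complete finite measure space $T$, the criterion is obeyed on $T\times[0,1]$ by every $\Psi:T\times[0,1]\to2^{Y_0}$ with a measurable graph whose values are countably convex dense subsets of one compact convex set.
\item[\rm(iv)] For every complete finite measure space $T$, the criterion is obeyed on $T\times[0,1]$ by every $\Psi:T\times[0,1]\to2^{\mathbb R}$ with a measurable graph.
\end{itemize}
Under the axiom of constructibility, {\rm(iii)} and {\rm(iv)} fail already for the Lebesgue unit interval $T$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii) and (iv).

\medskip\noindent
{\bf (i) implies (ii).} Suppose that every $\Psi(t,\cdot)$ has a continuous selection $f_t$ on $D^t$. Define $E$ and $G$ by \eqref{eq:lift} with $\Gamma=\Psi$, and use the notation of the proof of Lemma \ref{lem:cantor}. We may assume $\widehat E\subseteq\Can\times P$. Consider the set of pairs $(s,\tau)$ such that $\tau$ is a winning strategy of II in $\mathcal G(A^s)$ and
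\[
\ell(\tau*p)=\ell(\tau*q)\quad\text{whenever }p,q\in\widehat E^s\text{ and }\pi(p)=\pi(q).
\]
This set is coanalytic. Its section at $e(t)$ contains the strategy built from $f_t\circ\pi$ in that proof.

Let $\sigma'$ be a uniformizing function given by Kond\^o's theorem. The preimages of Borel sets under $\sigma'$ are $\boldsymbol\Sigma^1_2$. By (i) and the isomorphism theorem for measures, they are universally measurable. Hence $g(t,p)=\ell(\sigma'(e(t))*p)$ is jointly measurable, and it is continuous on each $E^t$. Define $\psi$ by \eqref{eq:average}. As in Lemma \ref{lem:key}, $\psi$ is jointly measurable and continuous in $z$. For $z\in D^t$, the function $g(t,\cdot)$ is constant on $\pi^{-1}(z)$ with value in $\Psi(t,z)$. So $\psi(t,z)\in\Psi(t,z)$.

\medskip\noindent
{\bf A construction.} Let $R\subseteq[0,1]\times\Can$ be coanalytic. Choose a Borel set $\Lambda\subseteq[0,1]\times\Can\times\Can$ such that $(t,a)\notin R$ if and only if $(t,a,v)\in\Lambda$ for some $v$. Choose a Borel map $(\alpha,\beta):[0,1]\to\Can\times\Can$ that maps every nondegenerate interval onto $\Can\times\Can$. To obtain one, place pairwise disjoint Cantor sets in the rational intervals, map each homeomorphically onto $\Can\times\Can$, and let the map be constant elsewhere. For $t,z\in[0,1]$ put
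\[
\Theta(t,z)=\begin{cases}\Can\setminus\{\alpha(z)\},&\text{if }(t,\alpha(z),\beta(z))\in\Lambda;\\ \Can,&\text{otherwise.}\end{cases}
\]
The graph of $\Theta$ is Borel. By the choice of $(\alpha,\beta)$, for every nondegenerate interval $J$,
\begin{equation}\label{eq:const}
a\in\Theta(t,z)\text{ for all }z\in J\iff(t,a)\in R.
\end{equation}
Regard $\Can$ as the Cantor subset of $\mathbb R$. A continuous map from $[0,1]$ to $\Can$ is constant, so $\Theta(t,\cdot)$ has a continuous selection if and only if $R^t\neq\emptyset$.

Let $(u_n)$ be a normalized basic sequence in $Y_0$, and let $(W_n)$ enumerate the clopen subsets of $\Can$. The formula $\iota(m)=\sum_n2^{-n}m(W_n)u_n$ defines an affine homeomorphism of $\mathscr M$ onto a compact convex subset of $Y_0$. Put
\[
\Psi(t,z)=\{\iota(m):m\in\mathscr M\text{ is carried by a countable subset of }\Theta(t,z)\}.
\]
These sets are countably convex. They are dense in $\iota(\mathscr M)$ because $\Theta(t,z)$ is dense in $\Can$. The condition on $m$ says that $\{a\in\Theta(t,z):m(\{a\})>0\}$ has $m$-measure $1$, which is a Borel condition on $(t,z,m)$ by \cite[17.25]{Kechris}. So $\Psi$ has a Borel graph.

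If $a\in R^t$, the image under $\iota$ of the point mass at $a$ is a constant selection of $\Psi(t,\cdot)$. Conversely, if $f$ is a continuous selection of $\Psi(t,\cdot)$, then Lemma \ref{lem:atom} applied to $\iota^{-1}\circ f$, together with \eqref{eq:const}, gives $R^t\ne\emptyset$. Thus $\Psi(t,\cdot)$ also has a continuous selection if and only if $R^t\ne\emptyset$.

\medskip\noindent
{\bf (iii) or (iv) implies (i).} Let $T\subseteq[0,1]$ be a nonempty $\boldsymbol\Sigma^1_2$ set, and write it as the projection of a coanalytic $R\subseteq[0,1]\times\Can$. With the trace of the Lebesgue $\sigma$-algebra and Lebesgue outer measure, $T$ is a complete finite measure space. By (iii), the correspondence $\Psi$ just constructed has a Carath\'eodory-type selection $\psi$ on $T\times[0,1]$.

The map $t\mapsto\psi(t,\cdot)$ into the separable Banach space $C([0,1],Y_0)$ is measurable, since the evaluations generate the Borel $\sigma$-algebra of that space. It therefore agrees, outside a null subset of $T$, with a Borel map $\varphi:[0,1]\to C([0,1],Y_0)$. The set
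\[
T'=\{t\in[0,1]:\varphi(t)(z)\in\Psi(t,z)\text{ for all }z\in[0,1]\}
\]
is coanalytic. By the construction $T'\subseteq T$, and $T\setminus T'$ is null. Hence $T$ is Lebesgue measurable. Under (iv), use $\Theta$ in place of $\Psi$.

\medskip\noindent
{\bf The Lebesgue interval.} Under the axiom of constructibility there is a nonmeasurable $S\subseteq[0,1]$ such that both $S$ and its complement are $\boldsymbol\Sigma^1_2$ \cite[Chapter 25]{Jech}. Choose a coanalytic $R$ whose part with $a_0=0$ projects onto $S$ and whose part with $a_0=1$ projects onto $[0,1]\setminus S$. All sections of $\Theta$ and of $\Psi$ then have continuous selections.

Suppose that $\Psi$ has a Carath\'eodory-type selection. Then there are a Borel map $\varphi$ as above and a Borel set $T_1$ of full measure such that $\varphi(t)$ is a selection of $\Psi(t,\cdot)$ for each $t\in T_1$. Let $R'$ consist of the pairs $(t,a)\in T_1\times\Can$ such that, for some integer $k\geq1$ and some nondegenerate rational interval $J$,
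\[
\iota^{-1}(\varphi(t)(z))(\{a\})\ge1/k\quad\text{for all rational }z\in J.
\]
The set $R'$ is Borel. By upper-semicontinuity the inequality extends to all $z\in J$, so $R'\subseteq R$ by \eqref{eq:const}. By Lemma \ref{lem:atom}, $R'$ projects onto $T_1$. Hence $S\cap T_1$ is the projection of the part of $R'$ with $a_0=0$, and is analytic. This makes $S$ measurable, a contradiction. Finally, a Carath\'eodory-type selection of $\Theta$ would give one of $\Psi$ by taking point masses.
\end{proof}

\begin{remark}
Statement (i) follows from Martin's axiom together with the negation of the continuum hypothesis \cite{MS}. So, if ZFC is consistent, (ii)--(iv) are independent of it. The correspondences in (iii) have constant closure. They are therefore l.s.c.\ and jointly lower measurable, and have the strong continuous inclusion property. Thus these properties cannot take the place of measure convexity in Theorem \ref{thm:main}.
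\end{remark}

\section{Applications}

\subsection{Continuous policies under uncertainty}

Interpret $t\in T$ as a state of nature, $z\in Z$ as a signal and $y\in Y$ as an action. Let $u:T\times Z\times Y\to[-\infty,\infty)$ be a jointly measurable payoff, with $-\infty$ marking infeasible actions. Let $v:T\times Z\to\mathbb R$ be a jointly measurable target. We assume no continuity in $z$ and fix no prior on $T$.

\begin{corollary}
Let each $u(t,z,\cdot)$ be quasi-concave, and also upper-semicontinuous if $Y$ is infinite-dimensional. Suppose that in each state $t$ some continuous policy $f:Z\to Y$ satisfies $u(t,z,f(z))\ge v(t,z)$ for all $z$. Then there is a jointly measurable $\psi:T\times Z\to Y$, continuous in $z$, with $u(t,z,\psi(t,z))\ge v(t,z)$ for all $(t,z)$.
\end{corollary}

\begin{proof}
The correspondence $\Psi(t,z)=\{y:u(t,z,y)\ge v(t,z)\}$ has a measurable graph. Its values are convex and either closed or finite-dimensional. Apply Theorem \ref{thm:main} with $D=T\times Z$.
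\end{proof}

\subsection{Extension of selections}

Since Theorem \ref{thm:main} assumes no semicontinuity, values can be prescribed on an arbitrary measurable set.

\begin{corollary}
Let $\Psi$ and $D$ satisfy the hypotheses of Theorem \ref{thm:main}. Let $D_1\subseteq D$ be measurable and let $\varphi:D_1\to Y$ be jointly measurable. Then $\varphi$ extends to a Carath\'eodory-type selection of $\Psi$ on $D$ if and only if every $\varphi(t,\cdot)$ extends to a continuous selection of $\Psi(t,\cdot)$ on $D^t$.
\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency, apply Theorem \ref{thm:main} to the correspondence that equals $\{\varphi\}$ on $D_1$ and $\Psi$ elsewhere.
\end{proof}

\end{document}
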